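# The Exact Price of Mode-Independent Supply Rates in Symbolic Models for Networks of Switched Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Swikir and Zamani build symbolic models of networks of switched systems from one quadratic supply rate per subsystem, which has to serve all of its modes. We determine how much can be gained by letting the supply rate depend on the mode. We consider networks without self-loops in which each subsystem has at most $m\ge2$ quadratic supply rates, whose differences act on a subspace of dimension at most $r\ge2$. We show that the supremum of the gain in admissible coupling strength, over networks of all sizes, is an explicit constant $\vartheta(m,r)$. It equals $1+\frac2\pi(r-1)$ for $m\ge r$ and tends to $m$ as $r\to\infty$. The examples that approach this constant defeat every choice of augmented-storage functions for fine grid-based symbolic models, at every dwell time. Moreover, unless P = NP, no polynomial-time sufficient test for the existence of approximately bisimilar symbolic models loses a smaller factor against mode-dependent supply rates, even on bounded-degree networks of identical subsystems.

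## 1. Introduction

Symbolic models reduce controller synthesis for hybrid systems to problems on finite graphs. Incrementally stable switched systems have approximately bisimilar symbolic models [GPT10], but the size of these models is exponential in the state dimension. Swikir and Zamani [SZ19] therefore abstract the subsystems of a network separately. They relate each subsystem to its model by an *augmented-storage function*, and they combine these functions through one matrix inequality from dissipativity theory [AMP16]. A stochastic counterpart is developed in [LZ22].

An augmented-storage function may depend on the mode and on the dwell-time counter, but its quadratic supply rate may not. The modes, however, come with supply rates of their own. Keeping these separate leads to one matrix inequality for each combination of modes, so to exponentially many. This suggests two questions. How much coupling strength is lost by merging the supply rates? Can any efficient method lose less?

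Mode-dependent supply rates are well established [ZH08]. Recently, [JB25] derived a common supply rate from mode-dependent ones, without bounding the loss for an interconnection. The closest quantitative results known to us are the matrix cube theorem [BN02], the proof of its sharpness [HKMS19], and work on inclusion constants for products of simplices [BEK+25]. These also replace exponentially many matrix inequalities by one semidefinite program. They do so by shrinking the uncertain matrices toward a center. Here that would alter the supply rates, which would then no longer be valid for the given modes.

In this paper, we leave the subsystems unchanged, scale the coupling, and answer both questions for networks without self-loops. Suppose that each subsystem has at most $m$ supply rates, whose differences act on a subspace of dimension at most $r$, where $m,r\ge2$. We define a constant $\vartheta=\vartheta(m,r)$ and prove three results.

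1. If all mode-wise inequalities hold strictly for the coupling matrix $\vartheta M$, then the framework of [SZ19] certifies every precision for the coupling $M$ (Theorem 10).
2. This is false for every smaller factor, whichever augmented-storage functions and dwell times are used with the grid-based models of [SZ19] (Theorem 15).
3. For every smaller factor, it is NP-hard to distinguish networks with that margin from networks that have no $\frac14$-approximately bisimilar finite model (Theorem 16).

We also show that the rule for merging supply rates in [SZ19] needs a correction, and we give a closed-form replacement (Remarks 7 and 11).

The benchmark throughout is the mode-wise condition, which is itself only sufficient for incremental stability. The constant is exact in terms of $m$ and $r$. Our extremal subsystems have $r$ internal inputs and $r$ internal outputs, and we do not claim sharpness for smaller ports.

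## 2. Notation and Preliminaries

### 2.1. Notation

We write $\|\cdot\|$ for the infinity norm, $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ for the spectral norm, and $\#$ for cardinality. We put $[a;b]=\{a,\dots,b\}$ for integers and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$ for matrices. The coordinate vectors are $e_1,e_2,\dots$. For a symmetric matrix $Q$ with blocks $Q^{11},Q^{12},Q^{21},Q^{22}$, we write $Q(w,y)=[w;y]^\top Q[w;y]$. The class $\mathcal K_\infty$ consists of the increasing homeomorphisms of $\mathbb R_{\ge0}$. Results of [SZ19] are numbered as in its arXiv version.

### 2.2. Switched Systems, Symbolic Models, and Networks

We use the deterministic setting of [SZ19, Section 5].

**Definition 1.** A *switched subsystem* $\Sigma$ consists of:

- a state set $\mathbb X$ and an internal input set $\mathbb W$, both finite unions of nondegenerate compact boxes;
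- finitely many maps $f_p:\mathbb X\times\mathbb W\to\mathbb X$, one for each mode $p$;
- an external output map $h_1$ with $\|h_1(x)-h_1(x')\|\le\ell(\|x-x'\|)$ for some $\ell\in\mathcal K_\infty$;
- an internal output map $h_2$.

For a dwell time $k_d\ge1$, the transition system $T(\Sigma)$ has states $(x,p,l)$ with $l\in[0;k_d-1]$. Under the external input $p$ and the internal input $w$, it moves to $(f_p(x,w),p',l')$. Here either $(p',l')=(p,\min\{l+1,k_d-1\})$, or $l=k_d-1$, $p'\ne p$ and $l'=0$.

Let $\eta>0$ be at most the shortest side of the boxes of $\mathbb X$. The *symbolic model* $\hat T_\eta(\Sigma)$ is defined in the same way on the grid $\mathbb X\cap\eta\mathbb Z^{\dim\mathbb X}$. Its successors are all grid points $\hat x'$ with $\|\hat x'-f_p(\hat x,\hat w)\|\le\eta$.

**Definition 2.** The *network* of $\Sigma_1,\dots,\Sigma_N$ with coupling matrix $M$ is obtained by imposing $w=My$, where $y_i=h_{2i}(x_i)$. We require $(My)_i\in\mathbb W_i$ for all states. The symbolic models are interconnected by the same matrix. The internal input set of the $i$-th model is the finite set of values of $(M\hat y)_i$.

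Throughout, there are **no self-loops**: the diagonal blocks $M_{ii}$ vanish. A self-loop can always be included in the maps $f_p$.

Two transition systems are *$\epsilon$-approximately bisimilar* if some relation between their states has the following properties. Every state of either system is related to a state of the other. Related states have outputs within $\epsilon$. Every transition from one of two related states is matched by a transition from the other, with the same input and with related targets.

## 3. Augmented-Storage Functions and Mode-Dependent Supply Rates

We first recall what the framework of [SZ19] certifies.

**Definition 3.** An *augmented-storage function* is a function $\mathcal S\ge0$ on pairs $z=(x,p,l)$, $\hat z=(\hat x,p,l)$ for which there are $\alpha\in\mathcal K_\infty$, $\sigma\in(0,1)$, $\varepsilon\ge0$ and a symmetric matrix $R$ with two properties. First, $\alpha(\|h_1(x)-h_1(\hat x)\|)\le\mathcal S(z,\hat z)$. Second, for all $z,\hat z,w,\hat w$ and every successor $z'$ of $z$, some successor $\hat z'$ of $\hat z$ satisfies
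$$\mathcal S(z',\hat z')\le\sigma\mathcal S(z,\hat z)+\varepsilon+R\big(w-\hat w,\;h_2(x)-h_2(\hat x)\big).\tag{1}$$

A *certificate* for a network is a family of augmented-storage functions $\mathcal S_i$ with
$$\sum_iR_i\big((My)_i,y_i\big)\le0\quad\text{for all }y,\tag{2}$$
together with some $\tilde\alpha\in\mathcal K_\infty$ such that $\tilde{\mathcal S}=\sum_i\mathcal S_i$ is at least $\tilde\alpha$ of the distance between the external outputs. Its *certified precision* is $\tilde\alpha^{-1}(\varphi)$, where
$$\varphi=\frac{\sum_i\varepsilon_i}{1-\max_i\sigma_i}.$$

The certified precision is the infimum of the error bounds given by [SZ19, Proposition 6 and Theorem 8]. The positive weights allowed there are absorbed into the $\mathcal S_i$.

The next assumption collects the hypotheses on the modes used in [SZ19], with the normalization $S_p(x,x)=0$.

**Assumption 4.** Each subsystem has functions $S_p$ with $S_p(x,x)=0$, symmetric matrices $Q_p$, functions $\underline\alpha,\chi\in\mathcal K_\infty$, and constants $\kappa\in(0,1)$, $\mu\ge1$ such that, for all arguments,
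$$\underline\alpha(\|x-\hat x\|)\le S_p(x,\hat x)\le\mu S_{p'}(x,\hat x),\qquad S_p(x,\hat x)\le S_p(x,x')+\chi(\|\hat x-x'\|),$$
$$S_p\big(f_p(x,w),f_p(\hat x,\hat w)\big)\le\kappa S_p(x,\hat x)+Q_p\big(w-\hat w,\;h_2(x)-h_2(\hat x)\big).\tag{3}$$
Moreover, $\mu=1$ or $\mu\kappa^{k_d-1}<1$.

The *supply family* $\mathcal Q$ of the subsystem is the set of all $Q_p$ and $\mu Q_p$. For a common storage function, $\mu=1$ and $\mathcal Q$ consists of the supply rates of the modes. Setting $x=\hat x$ in (3) gives
$$Q^{11}\succeq0\quad\text{for all }Q\in\mathcal Q.\tag{4}$$
The *switching rank* of $\mathcal Q$ is the dimension of $\sum_{Q,Q'\in\mathcal Q}\operatorname{im}(Q-Q')$. It is at most $\dim w+\dim y$, whatever the state dimension.

**Definition 5.** The *mode-wise condition* holds at $M$ if
$$\sum_i\max_{Q\in\mathcal Q_i}Q\big((My)_i,y_i\big)<0\quad\text{for all }y\ne0.\tag{5}$$
The *common condition* holds at $M$ if there are matrices $R_i$, with $R_i\succeq Q$ for all $Q\in\mathcal Q_i$, for which (2) is strict for all $y\neq0$.

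The common condition is one semidefinite feasibility problem of polynomial size, and it implies (5). Condition (5) consists of $\prod_i\#\mathcal Q_i$ matrix inequalities.

Taking $y$ supported on one block in (5), and using (4) and $M_{ii}=0$, gives $Q^{22}\prec0$ for all $Q\in\mathcal Q_i$. By (4), the left side of (5) is convex in $M$. Hence the mode-wise condition at $M$ implies it at $sM$ for all $s\in[0,1]$.

The following proposition is a routine variant of the arguments in [GPT10, SZ19].

**Proposition 6.** *Let Assumption 4 hold.*

*(a) If the mode-wise condition holds at $M$, then for every $\epsilon>0$ and all small $\eta$, the network is $\epsilon$-approximately bisimilar to the network of symbolic models.*

*(b) If the common condition holds at $M$, then there are certificates whose certified precision tends to $0$ as $\eta\to0$.*

*Proof.* For one subsystem, put $\varrho=\mu^{1/(k_d-1)}$, with $\varrho=1$ if $\mu=1$. Then $\varrho\kappa<1$. Let $\mathcal S=\varrho^lS_p$.

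Consider any concrete and symbolic successors with the same $(p',l')$. Whether or not a switch occurs,
$$\mathcal S(z',\hat z')\le c\,S_p(x',\hat x'),\qquad c=\varrho^{\min\{l+1,k_d-1\}}\in[1,\mu].$$
Since $cQ_p$ is a convex combination of $Q_p$ and $\mu Q_p$, Assumption 4 gives
$$\mathcal S(z',\hat z')\le\varrho\kappa\,\mathcal S(z,\hat z)+\mu\chi(\eta)+\max_{Q\in\mathcal Q}Q\big(w-\hat w,\;h_2(x)-h_2(\hat x)\big).$$
Under the common condition this yields (1) with $\sigma=\varrho\kappa$ and $\varepsilon=\mu\chi(\eta)$. Only $\varepsilon$ depends on $\eta$, so (b) follows.

For (a), sum the last inequality over the subsystems and use (5). The set $\{\tilde{\mathcal S}\le\varphi\}$ is then invariant under all such pairs of transitions. It relates every state to a nearest grid point, and $\varphi\to0$ as $\eta\to0$. ∎

**Remark 7.** In [SZ19, Theorem 15], the matrix $R$ is required to dominate multiples of $\sum_pQ_p$ instead of each supply rate. As the $Q_p$ are indefinite, this does not give the error term stated in that proof.

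Take $\mathbb X=\mathbb W=[-1,1]$, identity output maps, $f_1=w$, $f_2=0$ and $k_d=2$. Then (3) holds with $S_p=(x-\hat x)^2$, $\kappa=\frac34$, $Q_1=w^2-\frac34y^2$ and $Q_2=-\frac34y^2$. That theorem allows $R=c(w^2-\frac32y^2)$, with $\mathcal S=2c(x-\hat x)^2$ at $l=1$, for a constant $c>1$. Stay in mode 1 with $l=1$, $x=w=1$ and $\hat x=\hat w=0$. Then (1) forces $\varepsilon\ge c(\frac12-4\eta)$, which does not tend to $0$ with $\eta$.

The compositionality result [SZ19, Theorem 8] is not affected.

## 4. Compositionality Result

### 4.1. The Constant

For a standard Gaussian vector $g\in\mathbb R^k$, put
$$\gamma_k=\frac{(\mathbb E|g|)^2}{k}=\frac{\Gamma(\frac{k+1}2)^2}{\Gamma(\frac k2)\,\Gamma(\frac k2+1)},\qquad\gamma_0=0.$$
Thus $\gamma_1=2/\pi$, $\gamma_2=\pi/4$, and $\gamma_k\to1$. These numbers are known from rank-constrained semidefinite programming [BOV10].

**Definition 8.** For $m,r\ge2$, write $r=r_1+\dots+r_m$ with nonnegative integers that differ by at most one. Then $\vartheta(m,r)$ is the unique $\vartheta>1$ with
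$$\sum_{p=1}^m\frac{\gamma_{r_p}}{\vartheta-1+\gamma_{r_p}}=1.\tag{6}$$

In particular, $\vartheta(m,r)<m$, and
$$\vartheta(m,r)=1+\tfrac2\pi(r-1)\ \text{ if }m\ge r,\qquad\vartheta(m,r)=1+(m-1)\gamma_{r/m}\ \text{ if }m\text{ divides }r.$$

The constant enters through the following inequality. The variance estimate in its proof is the known linearization of the geometric Brascamp–Lieb inequality (cf. [CLL04]).

**Lemma 9.** *Let $g$ be a standard Gaussian vector. Let finitely many nonzero orthogonal projectors $P_k$, of ranks $n_k$, and numbers $c_k>0$ satisfy*
$$\sum_kc_kP_k\preceq I,\qquad\sum_kc_k\le m,\qquad\sum_kc_kn_k\le r.$$
*If $X_k=(g^\top P_kH_kP_kg)^{1/2}$ with $H_k\succeq0$, then*
$$\mathbb E\Big(\sum_kc_kX_k\Big)^2\le\vartheta(m,r)\sum_kc_k\,\mathbb EX_k^2.$$

*Proof.* Put $\vartheta=\vartheta(m,r)$ and $\psi(n)=\gamma_n/(\vartheta-1+\gamma_n)$. Gauss's summation formula gives, for all $n\ge0$,
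$$\gamma_n={}_2F_1\big(-\tfrac12,\tfrac12;\tfrac{n+1}2;1\big)=1-\sum_{j\ge1}\frac{|(-\frac12)_j|\,(\frac12)_j}{j!\,(\frac{n+1}2)_j},$$
where $(a)_j$ is the rising factorial. Each summand is decreasing and convex in $n$. Hence $\gamma_n$ and $\psi(n)$ are increasing and concave.

Let $a+bn$ be the affine function that agrees with $\psi$ at $\lfloor r/m\rfloor$ and $\lfloor r/m\rfloor+1$. It dominates $\psi$ on the nonnegative integers, and $a,b\ge0$. Therefore
$$\sum_kc_k\psi(n_k)\le am+br=\sum_p\psi(r_p)=1.\tag{7}$$

Next, we show that
$$\operatorname{Var}\Big(\sum_kc_kX_k\Big)\le\sum_kc_k\operatorname{Var}X_k.\tag{8}$$
Identify the Hermite component of $X_k$ of degree $d\ge1$ isometrically with a symmetric $d$-tensor $T_k$. As $X_k$ depends only on $P_kg$, we have $(P_k\otimes I)T_k=T_k$. For $T=\sum_kc_kT_k$, the Cauchy–Schwarz inequality and $\sum_kc_kP_k\preceq I$ give
$$|T|^2=\sum_kc_k\langle T_k,(P_k\otimes I)T\rangle\le\Big(\sum_kc_k|T_k|^2\Big)^{1/2}|T|.$$
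So $|T|^2\le\sum_kc_k|T_k|^2$, and summing over $d$ proves (8).

Finally, the length and the direction of $P_kg$ are independent. Applying Cauchy–Schwarz to the direction gives $(\mathbb EX_k)^2\le\gamma_{n_k}\mathbb EX_k^2$. By (7), (8) and Cauchy–Schwarz,
$$\mathbb E\Big(\sum_kc_kX_k\Big)^2\le\sum_kc_k\Big(\frac{(\mathbb EX_k)^2}{\psi(n_k)}+\operatorname{Var}X_k\Big)=\sum_kc_k\Big(\mathbb EX_k^2+\frac{\vartheta-1}{\gamma_{n_k}}(\mathbb EX_k)^2\Big).$$
This is at most $\vartheta\sum_kc_k\mathbb EX_k^2$. ∎

### 4.2. From Mode-Wise to Common Supply Rates

We now state the first main result. Its proof turns a dual solution of the common condition into a random choice of modes and outputs.

**Theorem 10.** *Let $m,r\ge2$ and $M_{ii}=0$ for all $i$. Suppose that every $\mathcal Q_i$ satisfies (4), has at most $m$ elements, and has switching rank at most $r$. If the mode-wise condition holds at $\vartheta(m,r)M$, then the common condition holds at $M$. In particular, under Assumption 4, the network with coupling $M$ has certificates of arbitrarily small certified precision.*

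*Proof.* Put $\vartheta=\vartheta(m,r)$, $t=1/\vartheta$ and $\bar M=\vartheta M$. List $\mathcal Q_i$ as $Q_{i1},\dots,Q_{im}$, with repetitions if necessary.

*Step 1: reduction.* By compactness, the left side of (5) at $\bar M$ is at most $-2\delta|y|^2$ for some $\delta>0$. Add $2\delta I$ to every $Q_{ip}^{22}$, and keep the same names. This preserves (4) and the switching rank, and now
$$\sum_i\max_pQ_{ip}\big((\bar My)_i,y_i\big)\le0\quad\text{for all }y.\tag{9}$$
As before, (9) implies $Q_{ip}^{22}\preceq0$.

Define $E_iy=[(My)_i;y_i]$. It suffices to find $R_i\succeq Q_{ip}$ with $\lambda_{\max}(\sum_iE_i^\top R_iE_i)\le\delta$, because we can then subtract $2\delta I$ from each $R_i^{22}$. By Sion's minimax theorem, the infimum of this eigenvalue equals
$$\sup_{Y\succeq0,\ \operatorname{tr}Y=1}\ \sum_i\phi_i,\qquad\phi_i=\inf\big\{\langle R,E_iYE_i^\top\rangle:\ R\succeq Q_{ip}\text{ for all }p\big\}.$$
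We fix $Y$ and show that $\sum_i\phi_i\le0$.

Let $B_i$ be the $i$-th block row of $Y^{1/2}$, and put $A_i=\sum_{j\ne i}\bar M_{ij}B_j$. Then $U_i:=E_iY^{1/2}=[tA_i;B_i]$. In Steps 2 and 3 we drop the index $i$.

*Step 2: duality.* The program defining $\phi$ is strictly feasible and bounded below. Hence $\phi=\sum_p\langle Q_p,Z_p\rangle$ for some $Z_p\succeq0$ with $\sum_pZ_p=UU^\top$.

We can write $Z_p=U\tilde F_pU^\top$ with $\tilde F_p\succeq0$ and $\sum_p\tilde F_p=I$. Indeed, take $\tilde F_p=U^+Z_pU^{+\top}$, where $U^+$ is the pseudoinverse, and add $I-U^+U$ to $\tilde F_1$.

Put $\bar Q_p=U^\top Q_pU$. Choose an orthogonal projector $P$, of rank between $1$ and $r$, whose image contains the images of all $\bar Q_p-\bar Q_1$. With $F_p=P\tilde F_pP$, we get
$$\phi=\langle\bar Q_1,I-P\rangle+\sum_p\langle\bar Q_p,F_p\rangle.$$
Since $0\preceq F_p\preceq I$, each $F_p$ is a combination of its nested spectral projectors with positive coefficients of sum at most $1$. Collect all these terms $c_kP_k$, and let $p(k)$ be the index from which the $k$-th term comes. Then $\sum_kc_kP_k=P$, $\sum_kc_k\le m$, and
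$$\phi=\langle\bar Q_1,I-P\rangle+\sum_kc_k\langle\bar Q_{p(k)},P_k\rangle.\tag{10}$$
In particular, the $c_k$ and $P_k$ satisfy the hypotheses of Lemma 9.

*Step 3: rounding at one subsystem.* Define
$$L_p=tA^\top Q_p^{11}A+A^\top Q_p^{12}B,\qquad H_p=t^2A^\top Q_p^{11}A-B^\top Q_p^{22}B\succeq0.$$
Direct expansion gives, for all vectors $g$ and $u$,
$$L_p+L_p^\top-\vartheta H_p=\vartheta\bar Q_p,\qquad Q_p(Ag,Bu)\ge2g^\top L_pu-u^\top H_pu.\tag{11}$$
The two sides of the inequality differ by $Q_p(A(g-tu),0)$, which is nonnegative by (4).

Now let $g$ be standard Gaussian, fix $\beta>0$, and put
$$X_k=\big(g^\top P_k(H_{p(k)}+\beta I)P_kg\big)^{1/2},\qquad W=\sum_kc_kX_k.$$
Given $g$, draw an index $k$ with probability $c_kX_k/W$. Independently, draw a bounded real variable $\xi$ with $\mathbb E\xi=1$ and $\mathbb E\xi^2=\vartheta$. Set
$$p=p(k),\qquad g_0=(I-P)g,\qquad u'=\frac W{X_k}P_kg,\qquad u=u'+\xi g_0.$$
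Then $\mathbb E[u\mid g]=g$. The vector $u$ is square integrable because $|P_kg|/X_k\le\beta^{-1/2}$.

Substitute $g=Pg+g_0$ and $u=u'+\xi g_0$ into the right side of the inequality in (11), and take expectations. There are three kinds of terms.

- The mixed terms vanish, because $g_0$ is centered and independent of $(Pg,k,\xi)$.
- The terms quadratic in $g_0$ give $\vartheta\langle\bar Q_1,I-P\rangle$. This follows from the identity in (11) and from $\bar Q_p(I-P)=\bar Q_1(I-P)$.
- Since $u'^\top H_pu'\le W^2$, the remaining terms give at least $2\sum_kc_k\langle L_{p(k)},P_k\rangle-\mathbb EW^2$.

By Lemma 9, $\mathbb EW^2\le\vartheta\sum_kc_k\langle H_{p(k)},P_k\rangle+\vartheta\beta r$. Together with (10) and (11), this yields
$$\mathbb E\,Q_p(Ag,Bu)\ge\vartheta(\phi-\beta r).\tag{12}$$

*Step 4: interconnection.* Perform Step 3 at all subsystems, with the same $g$ and independently given $g$. Put $y_i=B_iu_i$. Since $\bar M_{ii}=0$,
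$$\mathbb E\big[(\bar My)_i\mid g,p_i,u_i\big]=\sum_{j\ne i}\bar M_{ij}B_jg=A_ig.$$
Each $Q_{ip}$ is convex in its first argument. So (9), Jensen's inequality and (12) give
$$0\ge\sum_i\mathbb E\,Q_{ip_i}\big((\bar My)_i,y_i\big)\ge\sum_i\mathbb E\,Q_{ip_i}(A_ig,B_iu_i)\ge\vartheta\sum_i(\phi_i-\beta r).$$
Letting $\beta\to0$ proves $\sum_i\phi_i\le0$. The last assertion of the theorem is Proposition 6(b). ∎

**Remark 11.** The larger factor $m$ is achieved by a closed-form rule, which is a valid way of adding supply rates:
$$R_i(w,y)=\max\Big\{\sum_pQ_{ip}(w,y^p):\ y^1+\dots+y^m=y\Big\}.$$
Suppose that the mode-wise condition holds at $mM$. Then $Q_{ip}^{22}\prec0$, so $R_i$ is a quadratic form, and $R_i\succeq Q_{ip}$ by (4). Given $y\ne0$, take maximizers $y_i^p$ at $w=(My)_i$. Choose the $p_i$ independently and uniformly, and apply (5) at $mM$ to the random vector $(y_i^{p_i})_i$. Jensen's inequality, as in Step 4, gives $\frac1m\sum_iR_i((My)_i,y_i)<0$.

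## 5. Construction of Extremal Networks

In this section, we show that $\vartheta(m,r)$ cannot be lowered. Since $\vartheta(m,r)=\vartheta(r,r)$ for $m>r$, and since modes may be repeated, we assume $2\le m\le r$ in all proofs.

Split the coordinates of $\mathbb R^r$ into groups of sizes $r_1,\dots,r_m$, with coordinate projectors $\Pi_p$. Put
$$\nu(x)=\sum_p|\Pi_px|,\qquad\text{so that}\quad|x|\le\nu(x)\le\sqrt m\,|x|.$$

The construction uses the central limit theorem to tell coordinate vectors from spread vectors, and it encodes constraints by a subspace. Both ideas come from [GRSW16, BRS17]. Our expressions are sums of squares over blocks, so we must also control vectors that are concentrated on few blocks. Lemma 12 does this.

### 5.1. Two Auxiliary Results

Let $V$ be a finite set, and let $A$ be a symmetric matrix on $(\mathbb R^n)^V$ with $0\preceq A\preceq I$. Call $A$ *$\Delta$-sparse* if each block row has at most $\Delta$ nonzero entries. Call a vector $b=(b_v)_{v\in V}$ *transversal* if each block $b_v$ has at most one nonzero entry. Put
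$$\operatorname{val}(A)=\max\{|Ab|^2:\ b\text{ transversal},\ |b|=1\}.$$
The power $A^{\otimes J}$ acts on blocks of size $n^J$ indexed by $V^J$.

**Lemma 12.** *Let $\Delta\ge2$ and $\delta,\zeta\in(0,1)$. There is $J_0=J_0(\Delta,\delta,\zeta)$ such that every $\Delta$-sparse $A$ with $\operatorname{val}(A)\le1-\delta$ satisfies $\operatorname{val}(A^{\otimes J})\le\zeta$ for all $J\ge J_0$.*

*Proof.* For $0\neq z\in(\mathbb R^n)^V$, let $(\mathsf v,\mathsf j)$ be a random pair with law $z_{vj}^2/|z|^2$. Let $\mathsf H$ denote Shannon entropy with natural logarithms.

Write $z=b+z'$, where $b$ keeps one entry of largest modulus in each block. An entropy is at least one minus the largest probability, so $|z'|^2\le|z|^2\,\mathsf H(\mathsf j\mid\mathsf v)$.

The quadratic form $\mathcal D(z)=|z|^2-|Az|^2$ lies between $0$ and $|z|^2$. Hence $\delta|b|^2\le\mathcal D(b)\le2\mathcal D(z)+2|z'|^2$. Adding $\delta|z'|^2$ to both sides and rearranging gives
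$$|Az|^2\le\Big(1-\frac\delta2+\frac32\,\mathsf H(\mathsf j\mid\mathsf v)\Big)|z|^2.\tag{13}$$

Now let $z\ne0$ belong to the $J$-fold tensor power, so that $\mathsf j=(\mathsf j_1,\dots,\mathsf j_J)$. Let $A_a$ act as $A$ on the $a$-th factor. Sum (13) over the fibers obtained by fixing all indices of the other factors. This gives (13) for $A_a$, with the entropy replaced by
$$\mathsf H_a=\mathsf H\big(\mathsf j_a\mid\mathsf v,(\mathsf j_{a'})_{a'\ne a}\big).$$
If every block of $z$ has at most $\Delta^s$ nonzero entries, the chain rule gives
$$\sum_a\mathsf H_a\le\mathsf H(\mathsf j\mid\mathsf v)\le s\ln\Delta.$$
So every set of at least $6s\ln\Delta/\delta$ factors contains one with $\mathsf H_a\le\delta/6$. For that factor, $|A_az|^2\le(1-\delta/4)|z|^2$.

Choose $s$ with $(1-\delta/4)^s\le\zeta$, and let $J_0\ge s+6s\ln\Delta/\delta$. Applying one $A_a$ multiplies the largest number of nonzero entries in a block by at most $\Delta$. Starting from a transversal unit vector, we can therefore apply $s$ distinct factors, each of which multiplies the squared norm by at most $1-\delta/4$. The other factors commute with these and do not increase the norm. ∎

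**Lemma 13.** *For every $\theta_1\in(1,\vartheta(m,r))$, there is $K_0$ with the following property. For each $n\ge r$, there is a finite list $\Omega$ of $r\times n$ matrices of rank $r$, whose columns are signed coordinate vectors, such that for uniform $\omega\in\Omega$ and all $a\in\mathbb R^n$,*
$$\mathbb E|\omega a|^2=|a|^2,\qquad\mathbb E\,\nu(\omega a)^2\ge\theta_1|a|^2-K_0\|a\|^2.$$

*Proof.* Put $\vartheta=\vartheta(m,r)$ and $\beta_p=\sqrt{\gamma_{r_p}}/(\vartheta-1+\gamma_{r_p})$. By (6),
$$\sum_p\beta_p\sqrt{\gamma_{r_p}}=1=\sum_p\beta_p^2(\vartheta-1+\gamma_{r_p}).$$
Let $G\in\mathbb R^r$ have independent centered Gaussian coordinates, of variance $\beta_p^2/r_p$ in the $p$-th group. Then
$$\mathbb E\,\nu(G)^2=\sum_p\beta_p^2(1-\gamma_{r_p})+\Big(\sum_p\beta_p\sqrt{\gamma_{r_p}}\Big)^2=\vartheta\,\mathbb E|G|^2.$$
After scaling and a small perturbation, the variances are positive rationals $\pi_1,\dots,\pi_r$ of sum $1$, and $\mathbb E\,\nu(G)^2>\theta_1$.

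Let the columns of $\omega$ be independent, equal to each of $\pm e_k$ with probability $\pi_k/2$, and condition on $\operatorname{rank}\omega=r$. This law is rational, so it is uniform on a finite list with repetitions. The signs of the columns remain independent and uniform, which gives the first identity.

Suppose that no $K_0$ works. Then there is a sequence of unit vectors $a$, of varying dimensions $n$, with $\|a\|\to0$ and $\mathbb E\,\nu(\omega a)^2<\theta_1$. Along this sequence $n\to\infty$, so the conditioning event has probability tending to $1$. By Lindeberg's theorem, $\omega a$ converges in law to $G$. Hence $\liminf\mathbb E\,\nu(\omega a)^2\ge\mathbb E\,\nu(G)^2>\theta_1$, a contradiction. ∎

### 5.2. The Networks

All subsystems are copies of the following one. Let $\mathbb X=[-1,1]^r$ and $\mathbb W=[-\bar w,\bar w]^r$, let both output maps be the identity, and put
$$f_p(x,w)=\operatorname{sat}\big(x+\tau(w-C_px)\big),\qquad C_p=\Pi_p+\Lambda(I-\Pi_p),\qquad p\in[1;m].\tag{14}$$
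Here $\operatorname{sat}$ is the Euclidean projection onto $\mathbb X$, $\tau\in(0,1)$, and $\Lambda,\bar w\ge1$. The projection is nonexpansive. Thus Assumption 4 holds with $S_p=|x-\hat x|^2$, $\mu=1$, $\kappa=1-\tau^2$ and
$$Q_p(w,y)=2\tau\,(y^\top w-y^\top C_py)+\tau^2\big(2|w|^2+(2\Lambda^2+1)|y|^2\big).\tag{15}$$
Only $Q_p^{22}$ depends on $p$, so the switching rank is at most $r$.

We next define the coupling. Fix $1<\theta<\vartheta(m,r)$, integers $n_0,\Delta\ge2$, and $\delta\in(0,1)$. Choose constants in the following order.

1. Choose $\theta<\theta_3<\theta_2<\theta_1<\vartheta(m,r)$ and a rational $\lambda>1$ with $\lambda\theta<\theta_3$. Take $K_0$ from Lemma 13.
2. Choose $\zeta>0$ small and an integer $L\ge2$ large, so that
$$\big(\theta_1(1-L^{-1/2})^2-K_0\zeta\big)^{1/2}-\sqrt{m/L}\ge\sqrt{\theta_2}.\tag{16}$$
3. Choose $J\ge J_0(\Delta,\delta,\zeta)$ with $n=n_0^J\ge r$. Take $\Omega$ from Lemma 13.
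4. Choose integers $D,\Lambda\ge2$ with
$$\Big(\frac1{\theta_2}+\frac L{D-1}\Big)\Big(1+\frac m\Lambda\Big)\le\frac1{\theta_3}.\tag{17}$$

Let $A$ be a $\Delta$-sparse matrix on $(\mathbb R^{n_0})^V$ with $0\preceq A\preceq I$. By Lemma 13, the map
$$\Phi a=(\#\Omega)^{-1/2}(\omega a_v)_{v\in V^J,\ \omega\in\Omega}$$
is an isometry. With $\mathbf 1\in\mathbb R^D$ the all-ones vector, define
$$B=\Phi A^{\otimes J}\Phi^\top,\qquad M_0=I-L(I-B),\qquad M=\lambda\,M_0\otimes\frac{\mathbf 1\mathbf 1^\top-I_D}{D-1}.\tag{18}$$
The subsystems are indexed by $i=(v,\omega,\iota)\in V^J\times\Omega\times[1;D]$. The last factor in (18) ensures $M_{ii}=0$.

We have $0\preceq B\preceq I$, $\|M_0\|_2\le L$ and $\|M\|_2\le\lambda L$. The number of nonzero entries in a row of $M$ is bounded independently of $A$. Hence one value of $\bar w$ makes the couplings $sM$, $s\in[0,\theta]$, well defined for all $A$.

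**Proposition 14.** *There is a rational $\tau\in(0,1)$, independent of $A$, for which the following hold.*

*(a) If $A^{\otimes J}a=a$, then the vector with blocks $y_{(v,\omega,\iota)}=\omega a_v$ satisfies $My=\lambda y$.*

*(b) If $\operatorname{val}(A)\le1-\delta$, then the mode-wise condition for (15) holds at $sM$ for all $s\in[0,\theta]$.*

*Proof.* Part (a) is immediate from (18).

For (b), define the norm $\mathcal N(z)=(\sum_{v,\omega}\nu(z_{v\omega})^2)^{1/2}$. We claim that
$$\theta_2\,z^\top M_0z\le\mathcal N(z)^2.\tag{19}$$
We may assume $|z|=1$ and $z^\top M_0z>0$. Then $|z-Bz|^2\le z^\top(I-B)z<1/L$.

Put $a=A^{\otimes J}\Phi^\top z$, so that $Bz=\Phi a$ and $|a|\ge1-L^{-1/2}$. With $b$ ranging over transversal unit vectors, Lemma 12 gives
$$\sum_v\|a_v\|^2=\max_b\,(b^\top a)^2\le\operatorname{val}(A^{\otimes J})\le\zeta.$$
By Lemma 13, $\mathcal N(Bz)^2\ge\theta_1(1-L^{-1/2})^2-K_0\zeta$. Also $\mathcal N(z-Bz)\le\sqrt{m/L}$. So (16) gives $\mathcal N(z)^2\ge\theta_2$, and (19) follows from $M_0\preceq I$.

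Now split $y$ into its $D$ layers $y^\iota$, with mean $\bar y$. By (19) and the convexity of $\mathcal N^2$,
$$\frac{y^\top My}\lambda=D\,\bar y^\top M_0\bar y-\frac1{D-1}\sum_\iota(y^\iota-\bar y)^\top M_0(y^\iota-\bar y)\le\Big(\frac1{\theta_2}+\frac L{D-1}\Big)\sum_i\nu(y_i)^2.$$
For each $p$, we have $\nu(x)\le|\Pi_px|+\sqrt m\,|x-\Pi_px|$. Hence $\nu(x)^2\le(1+m/\Lambda)\,x^\top C_px$. By (17), for all choices of modes $p_i$,
$$y^\top My\le\frac\lambda{\theta_3}\sum_iy_i^\top C_{p_i}y_i.$$
Since $C_p\succeq I$, we obtain, for $s\in[0,\theta]$,
$$\sum_iQ_{p_i}\big((sMy)_i,y_i\big)\le\Big(-2\tau\Big(1-\frac{\lambda\theta}{\theta_3}\Big)+\tau^2\big(2\theta^2\lambda^2L^2+2\Lambda^2+1\big)\Big)|y|^2.$$
The coefficient is negative for small $\tau$. ∎

From now on, $\rho=1+\tau(\lambda-1)>1$.

### 5.3. Lower Bounds

The next theorem covers all certificates. Their storage functions need not be quadratic or continuous, their supply rates need not dominate (15), and all their data may depend on $\eta$.

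**Theorem 15.** *Let $m,r\ge2$ and $1<\theta<\vartheta(m,r)$. There is a network of identical subsystems with $m$ modes, a common quadratic storage function, switching rank at most $r$, and a coupling $M$ without self-loops, such that:*

*(a) the mode-wise condition holds at $sM$ for all $s\in[0,\theta]$;*

*(b) there are $c,\eta_0>0$ such that, for all dwell times and all $\eta\le\eta_0$, every certificate for the coupling $M$ has certified precision at least $c$.*

*In particular, the common condition fails at $M$, and the constant in Theorem 10 is the best possible.*

*Proof.* Apply the construction, with $n_0=2$, $\Delta=6$ and $\delta=\frac1{10}$, to the orthogonal projector
$$A=\frac12\begin{bmatrix}I&O^\top\\O&I\end{bmatrix},\qquad O=\frac15\begin{bmatrix}3&-4\\4&3\end{bmatrix}.$$
A transversal unit vector has $|Ab|^2=\frac12+b_2^\top Ob_1\le\frac9{10}$. So (a) follows from Proposition 14(b).

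The matrix $A$ fixes every vector $[a;Oa]$. Hence $A^{\otimes J}$ fixes every vector $(O_va)_v$ with $a\in\mathbb R^n$, where the orthogonal matrix $O_v$ is a tensor product of factors $I$ and $O$. Take $a$ standard Gaussian. Proposition 14(a) gives a random vector $y$ with $My=\lambda y$. Its $i$-th block has covariance $\omega\omega^\top$, which is diagonal with positive entries $n_{i1},\dots,n_{ir}$. Thus every family $R=(R_i)$ satisfying (2) obeys
$$\sum_{i,j}n_{ij}\,R_i(\lambda e_j,e_j)\le0.\tag{20}$$

A *test* consists of a subsystem $i$, a mode $p$ and inputs $d_0,\dots,d_T\in\mathbb R^r$. Its states are $x_0=0$ and $x_{k+1}=x_k+\tau(d_k-C_px_k)$. Its *value* is $\sum_{k=0}^TR_i(d_k,x_k)$.

*Step 1: every nonzero $R$ satisfying (2) has a test of negative value.* Suppose that all values are nonnegative. Fix $i$ and $j$, choose $p$ with $C_pe_j=e_j$, and put $z=[\lambda e_j;e_j]$.

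The inputs $d_0=\rho^{1-T}e_j/\tau$ and $d_k=\lambda\rho^{k-T}e_j$, for $k\ge1$, produce the states $x_k=\rho^{k-T}e_j$ for $k\ge1$. Add arbitrary vectors $d'$ and $d''$ to the last two inputs, and let $T\to\infty$. This gives
$$\frac{z^\top R_iz}{1-\rho^{-2}}+2z^\top R_i\begin{bmatrix}\rho^{-1}d'+d''\\\tau d'\end{bmatrix}+R_i(d',0)+R_i(d'',\tau d')\ge0.$$
Taking $d'=d''=0$ shows $z^\top R_iz\ge0$. By (20), $z^\top R_iz=0$ for all $i$ and $j$. The term linear in $(d',d'')$ must then vanish, so $R_iz=0$.

It follows that $R_i(w,y)=R_i(w-\lambda y,0)$. This is nonnegative, by the tests with $T=0$. Now take $y$ supported on block $i$ in (2). All terms are nonnegative and $M_{ii}=0$, so $R_i(-\lambda y_i,0)=0$ for all $y_i$. Hence $R_i=0$ for all $i$, which proves the claim.

*Step 2: uniform tests.* Put $|R|=\max_i\|R_i\|_2$. The families satisfying (2) with $|R|=1$ form a compact set. So there are $c_1>0$ and finitely many tests such that every $R$ satisfying (2) has value at most $-c_1|R|$ on one of them. After scaling the tests and adjusting $c_1$, all their inputs and states, including $x_{T+1}$, have infinity norm at most $\frac12$. Let $\bar T$ be their largest horizon.

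Given $R$ and $\sigma\in(0,1)$, take such a test. Put $\Theta_0=0$ and $\Theta_{k+1}=\sigma\Theta_k+R_i(d_k,x_k)$. The value of the test equals $\Theta_{T+1}+(1-\sigma)\sum_{k=1}^T\Theta_k$. Hence some $K\in[1;T+1]$ has $\Theta_K\le-2c_2|R|$, where $c_2=c_1/(2\bar T+2)$.

Add $\pm c_3e_1$ to $d_{K-1}$. If the constant $c_3\in(0,\frac12]$ is small enough, this changes $\Theta_K$ by at most $c_2|R|$. It changes $x_K$ by $\pm\tau c_3e_1$. For one of the two signs, therefore,
$$\Theta_K\le-c_2|R|,\qquad\|x_K\|\ge\tau c_3.\tag{21}$$
All inputs and states up to time $K$ lie in $[-1,1]^r$, so they form a trajectory of (14). The constants $\bar T$, $c_2$ and $c_3$ do not depend on $R$ or $\sigma$.

*Step 3: the certified precision.* Take any certificate, put $\sigma=\max_i\sigma_i$, and choose a test as in (21). Keep all subsystems in the mode of this test. Always use the symbolic successors provided by (1).

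Start both networks at the origin, and run them with the coupling $M$ for $T_0$ steps. The concrete state stays at $0$. By (1) and (2), we then have $\tilde{\mathcal S}\le\varphi+\sigma^{T_0}\tilde{\mathcal S}_0$, where $\tilde{\mathcal S}_0$ is the initial value.

Inequality (1) holds for all internal inputs. We may therefore continue for $K$ steps, feeding $d_0,\dots,d_{K-1}$ to the $i$-th concrete subsystem. All other internal inputs, concrete and symbolic, are set to zero.

By (3) and part (a) with $s=1$ and $s=0$, in both phases the symbolic state obeys
$$|\hat x'|\le\sqrt\kappa\,|\hat x|+\sqrt{Nr}\,\eta.$$
So $|\hat x|\le C\eta$ throughout, where $C$ depends only on the network. At step $k$ of the second phase, the total supply is therefore within a constant times $\eta|R|$ of $R_i(d_k,x_k)$. At the end,
$$\tilde{\mathcal S}\le\varphi+\sigma^{T_0}\tilde{\mathcal S}_0+(C'\eta-c_2)|R|,\qquad\|x-\hat x\|\ge\tau c_3-C\eta,$$
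where $C'$ also depends only on the network.

Put $c=\tau c_3/2$, and choose $\eta_0\le1$ with $C'\eta_0\le c_2$ and $C\eta_0\le c$. For $\eta\le\eta_0$, we get $\tilde\alpha(c)\le\varphi+\sigma^{T_0}\tilde{\mathcal S}_0$. Letting $T_0\to\infty$ proves (b). The last assertion follows from Proposition 6(b). ∎

By Proposition 6(a), the symbolic models of this network do become arbitrarily precise as $\eta\to0$. It is the certificates that cannot show it. The final theorem states that no other efficient method has a better worst-case factor, unless P = NP.

**Theorem 16.** *Let $m,r\ge2$ and $1<\theta<\vartheta(m,r)$. There is a fixed subsystem with $m$ modes, a common quadratic storage function and switching rank at most $r$ for which the following problem is NP-hard. The input is a rational matrix $M$ that couples copies of this subsystem, without self-loops and with a bounded number of nonzero entries per row. The task is to distinguish two cases:*

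*(a) the mode-wise condition holds at $sM$ for all $s\in[0,\theta]$;*

*(b) for no choice of dwell times is the network with coupling $M$ $\frac14$-approximately bisimilar to a finite transition system.*

*Proof.* We use two known facts.

- There is $\epsilon_0>0$ for which it is NP-hard to distinguish satisfiable 3CNF formulas from those in which every assignment violates at least an $\epsilon_0$ fraction of the clauses. This holds even if each clause has three distinct variables and each variable occurs in five clauses [Fei98, Proposition 2.1.2].
- On any number of vertices, one can construct in polynomial time a graph of bounded degree whose Laplacian has spectral gap at least an absolute constant $c_0>0$ (see [Din07, Section 2]).

Let $V$ be the set of clauses of such a formula, and let $\mathcal E$ be the edge set of such a graph on $V$. Index the entries of $a_v\in\mathbb R^7$ by the seven satisfying assignments $j$ of the clause $v$. Define $\mathcal L\succeq0$ by
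$$a^\top\mathcal La=\sum_{uv\in\mathcal E}\Big(\sum_ja_{uj}-\sum_ja_{vj}\Big)^2+\sum_{\{u,v\},\,\mathsf x,\,\mathsf b}\Big(\sum_{j:\,j(\mathsf x)=\mathsf b}a_{uj}-\sum_{j:\,j(\mathsf x)=\mathsf b}a_{vj}\Big)^2.$$
The second sum runs over pairs of clauses, their shared variables $\mathsf x$, and both truth values $\mathsf b$.

The matrix $\mathcal L$ has boundedly many bounded integer entries in each block row. So, for absolute constants $C_0\in\mathbb N$ and $\Delta$, the matrix $A=I-\mathcal L/C_0$ is $\Delta$-sparse and satisfies $0\preceq A\preceq I$. Apply the construction with $n_0=7$ and the absolute constant $\delta$ found below. The matrix $M$ in (18) is rational and computable in polynomial time.

*Suppose that every assignment violates an $\epsilon_0$ fraction of the clauses.* Let $b_v=\beta_ve_{j_v}$ be a transversal vector, and let $\bar\beta$ be the mean of the $\beta_v$. The first sum in $b^\top\mathcal Lb$ is at least $c_0\sum_v(\beta_v-\bar\beta)^2$.

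Call $u$ *bad* if $j_u$ disagrees with some $j_v$ on a shared variable. Such a pair contributes at least $\beta_u^2+\beta_v^2$, so the second sum is at least $\sum_{u\text{ bad}}\beta_u^2$. The clauses that are not bad can be satisfied simultaneously. Hence at least $\epsilon_0\#V$ clauses are bad, and
$$\epsilon_0\,\#V\,\bar\beta^2\le2\sum_{u\text{ bad}}\beta_u^2+2\sum_v(\beta_v-\bar\beta)^2.$$
It follows that $|b|^2=\#V\bar\beta^2+\sum_v(\beta_v-\bar\beta)^2$ is at most an absolute constant times $b^\top\mathcal Lb$. Thus $|Ab|^2\le b^\top Ab\le(1-\delta)|b|^2$ for an absolute constant $\delta\in(0,1)$. Proposition 14(b) gives case (a).

*Suppose that the formula is satisfiable.* Let $b_v$ be the coordinate vector selected by a satisfying assignment. Then $Ab=b$. Proposition 14(a), applied to $b^{\otimes J}$, gives a vector $y$ with $My=\lambda y$ whose blocks are all signed coordinate vectors.

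Keep each subsystem in a mode $p_i$ with $C_{p_i}y_i=y_i$, which every dwell time allows. For $s\in[0,1]$, the network then maps $sy$ to $\min\{\rho s,1\}\,y$. Choose $T$ with $\rho^T\ge3$. For $k<k'$, the runs from $\rho^{-kT}y$ and $\rho^{-k'T}y$ are at distance at least $\frac23$ at time $kT$.

Under a $\frac14$-approximate bisimulation with a finite system, two of these initial states would be related to the same state. Their runs would then stay within $\frac14$ of one run of the finite system, and so within $\frac12$ of each other. This contradiction gives case (b). ∎

Call a test on networks *sound* if it accepts only networks that have approximately bisimilar finite models of every precision. By Proposition 6 and Theorem 10, the common condition is sound, and it accepts $M$ whenever the mode-wise condition holds at $\vartheta(m,r)M$. By Theorem 16, no sound polynomial-time test has this property with a smaller constant, unless P = NP.

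## 6. Case Study

### 6.1. Two Subsystems

The networks of Section 5 are large, but much of the loss already occurs with two subsystems. Take (14) with $m=r=2$, let $O$ be the rotation by $\pi/4$, and put
$$M=s\begin{bmatrix}0&O^\top\\O&0\end{bmatrix},\qquad s>0.$$
For all modes $p$ and $p'$, the Frobenius norm of $C_{p'}^{-1/2}OC_p^{-1/2}$ is $(1+1/\Lambda)/\sqrt2$. By (15), the mode-wise condition holds if $s<\sqrt2\,\Lambda/(\Lambda+1)$ and $\tau$ is small.

The common condition fails for every $s\ge1$. To see this, average the left side of (2) over $y=[a;Oa]$ with $a$ standard Gaussian. The result is
$$\sum_{i,j}R_i(se_j,e_j)\ge2\sum_jQ_j(se_j,e_j)>0.$$
Two subsystems can thus lose any factor below $\sqrt2\approx1.414$. By Theorem 10, no number of subsystems with $m=r=2$ loses more than $1+2/\pi\approx1.637$.

### 6.2. Networks with Small Ports

The table lists some values of $\vartheta(m,r)$.

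| | $r=2$ | $r=3$ | $r=4$ | $r=6$ | $r\to\infty$ |
|---|---|---|---|---|---|
| $m=2$ | 1.637 | 1.707 | 1.785 | 1.849 | 2 |
| $m=3$ | 1.637 | 2.273 | 2.368 | 2.571 | 3 |
| $m=4$ | 1.637 | 2.273 | 2.910 | 3.127 | 4 |

Suppose that all internal inputs and outputs are scalar, as for the road links in [SZ19]. Then the switching rank is at most $2$. Under Assumption 4, the loss is at most $1+2/\pi$, for any state dimensions and any number of modes, and also with multiple storage functions.

## 7. Conclusion

For networks without self-loops, we determined the worst-case coupling strength that is lost when the supply rates of each switched subsystem are merged into one quadratic form. With at most $m$ supply rates of switching rank at most $r$, the loss is the factor $\vartheta(m,r)$, uniformly in the size of the network. No choice of augmented-storage functions or dwell times reduces this factor for the grid-based models of [SZ19]. Unless P = NP, no sound polynomial-time test reduces it either. The best constant for prescribed port dimensions, and in particular for scalar ports, remains open.
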